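# Random Improvement Steps Can Take Exponential Time in Selfish Computation Offloading with Two Access Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jošilo and Dán showed that when selfish mobile users offload computations to a non-elastic cloud, a coordinator can reach a Nash equilibrium in quadratic time, although improvement paths may cycle. We show that randomization cannot replace the coordinator. We consider update rules under which, in each slot, each of the $K$ users moves with probability at most $1/K$ and every available improvement step is taken with probability at least $\alpha/K$. For every fixed $\alpha$ we construct a game with two access points and five user classes in which every such rule needs $e^{\Omega(K)}$ steps to reach an exact equilibrium. The bound holds with high probability from almost every initial profile. It also holds with constant probability after a single user joins or leaves a particular strict equilibrium. We prove a matching upper bound of $e^{O(K)}$ expected steps for every fixed number of access points.

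## I. Introduction

A mobile device can save time and energy by sending a task to an edge cloud. Devices that do so compete both for the bandwidth of the access points (APs) and for the processors of the cloud. Since each device minimizes its own cost, an operator would like the offloading decisions to settle in a Nash equilibrium (NE), preferably without central control.

Jošilo and Dán [1] studied this problem for colocated mobile users (MUs). If the cloud is elastic, the MUs reach a NE by making improvement steps in any order. If it is non-elastic, improvement steps can cycle, as they showed by an example with three APs. For this case they gave a quadratic algorithm that admits the MUs one at a time and schedules their best replies. They also used best replies to restore an equilibrium after an arrival or a departure.

Their cycle requires a particular order of moves, and the usual remedy for such cycles is to let the MUs move at random. Random improvement steps do reach a NE with probability one. If they did so quickly, the simple algorithm for the elastic cloud would serve for the non-elastic cloud as well. In this paper we show that they do not.

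We consider all update rules that give each improvement step at least a constant fraction $\alpha$ of an MU's opportunities to move. These include best replies with any fixed probability of choosing a random improvement step instead, but not pure best replies. We make three contributions.

First, for every fixed $\alpha$ we construct a game with two APs in which all such rules need $e^{\Omega(K)}$ steps with high probability. This holds from the profile in which nobody offloads, and from all but an exponentially small fraction of all profiles. The parameters of the game are polynomial in $K$.

Second, we show that in this game a single arrival or departure at a strict NE causes the same delay with constant probability, even though a new NE is at most two best replies away. The recovery results of [1] therefore do not extend from best replies to random improvement steps.

Third, we show that the worst-case expected number of steps is $e^{\Theta(K)}$ for every fixed number $I\ge2$ of APs and every fixed $\alpha\le 1/I$. With one AP it is polynomial.

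Section II describes the model. Sections III and IV prove the two lower bounds, and Section V proves the upper bound. We review related work in Section VI and conclude in Section VII.

## II. System Model and Problem Formulation

### A. Cost model

We use the model of [1], with $K$ MUs and $I$ APs. MU $k$ chooses $d_k\in\{0,1,\dots,I\}$, where $0$ stands for local computing. In a profile $\mathbf d$, let $n_i$ be the number of MUs on AP $i$, and let $n=\sum_{i\ge1} n_i$. AP $i$ has bandwidth $B_i$, and we call $n_i/B_i$ its *load*. With a non-elastic cloud the cost of MU $k$ is

$$
C_k(\mathbf d)=\begin{cases}C_k^0 & \text{if } d_k=0,\\ a_k\,n_i/B_i+b_k\,n & \text{if } d_k=i\ge 1.\end{cases}
$$

In the notation of [1], $a_k=(\gamma_k^T+\gamma_k^EP_k)D_k$ and $b_k=\gamma_k^TL_k/F^c$. Every positive triple $(a_k,b_k,C_k^0)$ is obtained by a suitable choice of the data size, the task complexity and the local computing speed. With an elastic cloud, the term $b_kn$ is replaced by $b_k$.

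### B. Computation offloading game

An *improvement step*, or simply a *step*, is a change of strategy that strictly lowers the cost of the MU who makes it. A NE is a profile that admits no step. An MU can *start* offloading, *stop* offloading, or *switch* between APs. A switch does not change $n$, so it is a step exactly when it lowers the load that the MU experiences.

### C. Random improvement processes

Time is divided into slots, and $\mathbf d(t)$ is the profile at the beginning of slot $t$. A *round* consists of $K$ consecutive slots.

**Definition 1.** An *$\alpha$-random improvement process* makes at most one step in each slot, and no other changes. Conditionally on the past, in every slot

- each MU moves with probability at most $1/K$, and
- each available step is made with probability at least $\alpha/K$.

We denote by $T$ the number of steps made before a NE is reached.

Within these bounds the probabilities may depend on the whole history and on all parameters of the game. For example, suppose that a uniformly random MU is activated in each slot.

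- If she tries a uniformly random strategy and keeps it when it is better, then $\alpha=1/(I+1)$.
- If she makes a uniformly random step whenever she has one, then $\alpha=1/I$.
- If she makes a random step with probability $\varepsilon$ and plays a best reply otherwise, then $\alpha=\varepsilon/I$.

## III. Convergence Time in case of Two Access Points

### A. The game

Fix $\alpha\in(0,1/2]$. In Sections III and IV, $\delta>0$ is sufficiently small in terms of $\alpha$, and $K$ is sufficiently large in terms of $\alpha$ and $\delta$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in the proofs depend on $\alpha$ only. Let

$$
M=\lfloor \alpha K/48\rfloor,\qquad m=\lfloor\delta^3M\rfloor,\qquad Y=\lfloor\delta^4M\rfloor,\qquad \Delta=\delta^6M,
$$

and let $N=3M$ and $X=N-Y$.

The game $\Gamma$ has two APs, with $B_1=1$ and $B_2=1/(N-1)$. We write $x=n_1$ and $y=n_2$, so the loads are $x$ and $(N-1)y$. The table lists the five classes of MUs. An AP is *acceptable* to an MU if using it is cheaper than local computing, with the MU herself counted in $x$, $y$ and $n$. Offloading costs are integers and local costs are not, so the two never tie.

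| Class | Size | $(a_k,b_k,C_k^0)$ | AP 1 acceptable | AP 2 acceptable |
|---|---|---|---|---|
| $\mathcal P$ | $3M$ | $(1,\ 3N,\ 3N^2+2N-\frac12)$ | $n\le N$ | $(N-1)y<3N(N-n)+2N$ |
| $\mathcal Q$ | $M$ | $(1,\ K^2,\ K^2(N+2)-\frac12)$ | $n\le N+1$ | $n\le N+1$ |
| $\mathcal R$ | $K-5M-1$ | $(K,\ 1,\ K(X+1)+\frac12)$ | $x\le X$ | never |
| $\mathcal S$ | $M$ | $(K,\ 1,\ KN+\frac12)$ | $x\le N-1$ | $y=1$ |
| $\{u\}$ | $1$ | $(K,\ 1,\ K(N+1)+\frac12)$ | $x\le N$ | $y=1$ |

We need only two facts about $\mathcal P$ on AP 2. The AP is acceptable when $(y,n)=(2,N)$, and it is acceptable only if $y\le4(N-n)+3$.

Let $q$ be the number of members of $\mathcal Q$ that compute locally. We will show that once $q$ is large, it stays large. Informally, the reason is the following. Members of $\mathcal Q$ keep starting on the slow AP 2 and then switching to AP 1, which makes $y$ fluctuate around $Y$. When $y<Y$, members of $\mathcal P$ displace members of $\mathcal R$. When $y=Y+1$, the displacement runs the other way, and the brief vacancies allow $y$ to reach $Y+2$. At that point members of $\mathcal R$ displace members of $\mathcal Q$ in large numbers, which replenishes $q$. The class $\mathcal S$ and the MU $u$ are included for Section IV.

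**Lemma 1.** *The following hold in $\Gamma$.*

*(i) If $x<X$, at least $K/2$ members of $\mathcal R$ can move to AP 1. If also $n\le N+1$, at least $K/2$ of them can start there.*

*(ii) If $x>X$, AP 1 serves at least $M/2$ members of $\mathcal P\cup\mathcal R$. Those in $\mathcal R$ can stop, and so can those in $\mathcal P$ if $n>N$.*

*(iii) A step that lowers $x$ ends with $x\ge X$ or $n\ge N$. If it begins with $x\le X$, it is made by a member of $\mathcal P\cup\mathcal Q$.*

*Proof.* For (i), we have $|\mathcal R|-(N+1)\ge K/2$. Since $x+1\le X<N-1$, AP 1 is acceptable to $\mathcal R$ and is better than a nonempty AP 2.

For (ii), the other classes have $2M+1$ members in total, and $X+1-(2M+1)=M-Y\ge M/2$.

For (iii), a switch to AP 2 requires $x>X$, and so does a stop on AP 1 by a member of $\mathcal R\cup\mathcal S\cup\{u\}$. A stop on AP 1 by a member of $\mathcal P\cup\mathcal Q$ requires $n>N$. ∎

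### B. Typical runs

We next isolate the only concentration estimate that we need. A *family* $F$ consists of all steps that are specified by three things:

- a set of classes;
- a set of pairs (old strategy, new strategy);
- a Boolean combination of at most four comparisons of $x$, $y$ or $n$, before the step, with integers in $[0,K]$.

There are polynomially many families. Let $g_F(t)$ be the number of MUs that have a step of $F$ available in $\mathbf d(t)$. Let $\#_J(F)$ be the number of steps of $F$ made in an interval $J$ of slots.

Let $H=\lceil e^{cK}\rceil$. We call a run *typical* if

$$
\frac{\alpha}{K}\sum_{t\in J}g_F(t)-\Delta\ \le\ \#_J(F)\ \le\ \frac1K\sum_{t\in J}g_F(t)+\Delta \tag{1}
$$

for every family $F$ and every interval $J$ of at most $4K$ slots within the first $H+1$ rounds. From now on, all slots lie within these rounds.

**Lemma 2.** *If $c>0$ is small enough in terms of $\alpha$ and $\delta$, a run is typical with probability at least $1-e^{-cK}$. Let $z$ be the number of MUs of a given class that play a given strategy. In a typical run,*

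$$
z(t')\ge z(t)/512-2\Delta\qquad\text{whenever } t\le t'\le t+4K. \tag{2}
$$

*Proof.* The conditional probability of a step of $F$ in slot $t$ lies between $\alpha g_F(t)/K$ and $g_F(t)/K$. By the Azuma–Hoeffding inequality, (1) fails for given $F$ and $J$ with probability at most $2\exp(-\Delta^2/(8K))$. A union bound over $F$ and $J$ proves the first claim.

For (2), suppose first that $t'-t\le K/2$. Let $t''$ be the last slot in $[t,t']$ with $z(t'')\ge z(t)$. If $t''<t'$, then $z(t'')=z(t)$ and $z\le z(t)$ on $[t'',t']$. By (1), at most $z(t)/2+\Delta$ members of the class abandon the strategy between $t''$ and $t'$. Hence in either case $z(t')\ge z(t)/2-\Delta$. Applying this at most nine times gives (2). ∎

The rest of this section reasons deterministically about a typical run. For a set $A$ of profiles, let

$$
\mu_J(A)=|\{t\in J:\mathbf d(t)\in A\}|/K .
$$

We say that $A$ is *rare* in $J$ if $\mu_J(A)=O(\delta^3)$. Equivalently, $A$ occupies $O(m)$ slots of $J$. We use two principles repeatedly.

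*Crossing.* Each of $x$, $y$ and $n$ changes by at most one per step. So in any interval, the numbers of steps that take it from $j$ to $j+1$ and from $j+1$ to $j$ differ by at most one.

*Transfer.* Suppose that $\#_J(F)=O(m)$, and that at least $M/3$ MUs have a step of $F$ in every profile of $A$. Then $A$ is rare, by (1). Note that $\#_J(F)=O(m)$ holds whenever all steps of $F$ end in a rare set.

**Lemma 3.** *Let $J$ be an interval of at most $4K$ slots of a typical run, with $q\le m$ on $J$.*

*(a) Members of $\mathcal Q$ start and stop $O(m)$ times in $J$, and $\{n\ge N+2\}$ is rare.*

*(b) Suppose also that $J$ begins with $x\ge X$ and $n\le N+1$. Then $y=O(m)$ on $J$, only $O(m)$ steps change $y$, and $A_0=\{x<X,\ n<N\}$ is rare. Moreover, every step that raises $y$ from a value of at least $Y-1$ is a start by a member of $\mathcal Q$.*

*Proof.* (a) By (1), members of $\mathcal Q$ start at most $4m+\Delta$ times. Their stops exceed their starts by at most $m+1$. When $n\ge N+2$, at least $M-m$ of them can stop, so transfer applies.

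(b) Let $f=\max\{0,\min\{X-x,\,N-n\}\}$. Then $f=0$ initially, and $f>0$ exactly on $A_0$. By Lemma 1(iii), only a stop on AP 2 can raise $f$, and it does so by at most one. On $A_0$ at least $K/2$ members of $\mathcal R$ can start, and each such start lowers $f$ by one.

Initially $y\le Y+1$. Let $J'$ be the longest initial part of $J$ on which $y\le\alpha K/2$. Consider $\ell$ consecutive slots of $J'$ in which $f>0$. By (1), they contain at most $\alpha\ell/2+\Delta$ stops on AP 2 and at least $\alpha\ell/2-\Delta$ starts by members of $\mathcal R$. Every excursion of $f$ above zero begins with $f=1$, so $f\le2\Delta+1$ on $J'$.

Now consider a slot of $J'$ with $y\ge Y-1$. Since $N-n=(X-x)+(Y-y)$, we have $N-n\le f+1\le2\Delta+2$. A start on AP 2 by a member of $\mathcal P$ would require $y+1\le8\Delta+7$, which is less than $Y$. Starts on AP 2 by $\mathcal S\cup\{u\}$ end with $y=1$. Switches to AP 2 end with $y<K/(N-1)=O(1)$. Thus only starts by members of $\mathcal Q$ can raise $y$ in such a slot.

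By (a), it follows that $y\le Y+1+O(m)<\alpha K/2$ on $J'$ and in the slot after it. Hence $J'=J$.

By (1), $O(m)$ steps lower $y$, and therefore $O(m)$ steps raise it. In particular $f$ is raised $O(m)$ times, so members of $\mathcal R$ start $O(m)$ times from $A_0$. By transfer, $A_0$ is rare. ∎

### C. The lower bound

The following lemma is the core of the argument. It says that $q$ cannot remain moderately small for long.

**Lemma 4.** *A typical run has no interval of $4K$ slots on which $m/600\le q\le m$.*

*Proof.* Suppose that there is such an interval, and divide it into four rounds $J_1,\dots,J_4$.

*Step 1: a starting point.* In $J_1$, at most $4M+\Delta$ steps lower $x$ from a value of at most $X$, by Lemma 1(iii) and (1). By crossing, at most $X+4M+\Delta$ steps raise $x$ from a value below $X$. Lemma 1(i) and (1) then give

$$
\mu_{J_1}(x<X)\le\frac{7M+2\Delta}{\alpha K/2}\le\frac13 .
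$$

Since $\{n\ge N+2\}$ is rare, some slot of $J_1$ has $x\ge X$ and $n\le N+1$. Let $J$ run from this slot to the end of $J_4$. Lemma 3(b) applies to $J$.

*Step 2: $y$ is seldom below $Y+1$.* Let $Z\in\{2,Y+1\}$. At most $4Z+\Delta$ steps in $J$ lower $y$ from a value of at most $Z$. By crossing, at most $5Z+\Delta$ steps raise $y$ from a value below $Z$. When $n\le N$, each of the at least $m/600$ local members of $\mathcal Q$ can start on AP 2. Hence

$$
\mu_J(y<Z,\ n\le N)=O\big((Z+\Delta)/m\big).
$$

If $y<Z$ and $n=N+1$, then $x>X$. By Lemma 1(ii), at least $M/2$ MUs can then stop on AP 1, and each such stop ends with $y<Z$ and $n=N$. So (1) gives

$$
\tfrac{\alpha M}{2}\,\mu_J(y<Z,\ n=N+1)\le K\mu_J(y<Z,\ n\le N)+1+\Delta .
$$

Together with Lemma 3(a), these bounds show that $\mu_J(y\le Y)=O(\delta)$ and that $\{y\le1\}$ is rare.

*Step 3: $y$ is seldom above $Y+1$.* If $y\ge Y+2$ and $n\le N+1$, then $x<X$, so at least $K/2$ members of $\mathcal R$ can start on AP 1. Transfer from $\{n\ge N+2\}$ shows that $\{y\ge Y+2,\ n=N+1\}$ is rare. A second transfer shows that $\{y\ge Y+2,\ n=N\}$ is rare. The set $\{y\ge Y+2,\ n<N\}$ lies in $A_0$. Thus $\{y\ge Y+2\}$ is rare.

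Crossing between $y=Y+1$ and $y=Y+2$ now yields

$$
\tfrac{\alpha m}{600}\,\mu_J(y=Y+1,\ n\le N)-\Delta\le1+(Y+2)\,\mu_J(y=Y+2)+\Delta ,
$$

so $\{y=Y+1,\ n\le N\}$ is rare as well.

Let $A_1=\{x=X,\ y=Y+1\}$, and note that $n=N+1$ on $A_1$. We have shown that the complement of $A_1$ has measure $O(\delta)$ in $J$. In particular,

$$
\mu_{J_j}(A_1)\ge\tfrac12\qquad\text{for } j=2,3,4. \tag{3}
$$

*Step 4: few steps raise $x$ above $X$.* Let $s$ be the number of local members of $\mathcal S$, and let $p$ be the number of members of $\mathcal P$ on AP 1. In $A_1$, each of the former can start on AP 1, which ends with $n=N+2$. Each of the latter can stop, which ends with $y=Y+1$ and $n=N$. Both outcomes lie in rare sets, so (1) gives

$$
\frac1K\sum_{t\in J:\ \mathbf d(t)\in A_1}\big(s(t)+p(t)\big)=O(m).
$$

By (3), we have $s=O(m)$ in some slot of $J_2$ and $p=O(m)$ in some slot of $J_4$.

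By (2), the second bound implies $p=O(m)$ throughout $J_3$. Members of $\mathcal P$ therefore leave AP 1 only $O(m)$ times in $J_3$, and so they join it $O(m)$ times.

A stop by a member of $\mathcal S$ either changes $y$ or requires $x\ge N$. The latter implies $y\le1$ or $n\ge N+2$, and both sets are rare. So members of $\mathcal S$ stop $O(m)$ times in $J$. By the bound on $s$, they start $O(m)$ times in $J_3$.

Starts by members of $\mathcal Q$ and switches number $O(m)$ by Lemma 3. The MU $u$ moves at most $1+\Delta$ times in $J_3$. Members of $\mathcal R$ start only when $x<X$. Consequently, only $O(m)$ steps in $J_3$ raise $x$ from a value of at least $X$.

*Step 5: the contradiction.* We now work in $J_3$. Since $p$ and $y$ are $O(m)$, at least $M$ members of $\mathcal P$ are local. All of them can start on AP 1 when $n<N$. By Step 4 and transfer, $\{n<N\}$ is rare.

When $x\in\{X+1,X+2\}$, at least $M/2-p\ge M/3$ members of $\mathcal R$ can stop on AP 1. By Step 4 and crossing, only $O(m)$ steps lower $x$ from these two values. So $\{x\in\{X+1,X+2\}\}$ is rare.

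If $y=Y-1$, then $n<N$, or $n\ge N+2$, or $x\in\{X+1,X+2\}$. Hence

$$
\mu_{J_3}(y=Y-1)=O(\delta^3).
$$

Finally, let $j\in\{Y,Y+1\}$. When $y=j$, all $j$ MUs on AP 2 can switch to AP 1, because $(N-1)j>K$. By Lemma 3(b), only local members of $\mathcal Q$ can raise $y$ from $j-1$ to $j$. Crossing and (1) give

$$
\alpha Y\,\mu_{J_3}(y=j)-\Delta\le1+m\,\mu_{J_3}(y=j-1)+\Delta .
$$

Thus $\mu_{J_3}(y=j)=O\big(\mu_{J_3}(y=j-1)/\delta+\delta^2\big)$. Taking $j=Y$ gives $\mu_{J_3}(y=Y)=O(\delta^2)$. Taking $j=Y+1$ then gives $\mu_{J_3}(y=Y+1)=O(\delta)$, which contradicts (3). ∎

**Lemma 5.** *If a typical run has $q\ge m$ in some slot of the first round, then $T\ge H$.*

*Proof.* Suppose that $q$ later falls below $m/600$, for the first time in slot $t$. Let $t'<t$ be the last slot with $q\ge m$, so that $q(t')=m$. Since $m/512-2\Delta\ge m/600$, (2) implies $t-t'>4K$. This contradicts Lemma 4. Hence $q\ge m/600\ge Y$ throughout rounds $2,\dots,H+1$.

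In every such profile at least $Y$ MUs have a step.

- If $n\le N$, the local members of $\mathcal Q$ can start.
- If $n>N$ and $x\ne X$, Lemma 1(i) or (ii) applies.
- If $n>N$ and $x=X$, then $y>Y$, and all MUs on AP 2 can switch.

So none of these profiles is a NE. By (1), each of the $H$ rounds contains at least $\alpha Y-\Delta\ge1$ steps. ∎

We now fix $\delta$ as a function of $\alpha$ and state the first result.

**Theorem 1.** *For every $\alpha\in(0,1/2]$ there is $c>0$ such that the following holds for all sufficiently large $K$. Every $\alpha$-random improvement process in $\Gamma$ that begins with $q\ge m$ satisfies*

$$
\Pr\big[T\ge e^{cK}\big]\ge1-e^{-cK}.
$$

*The condition $q\ge m$ holds if nobody offloads, and it holds for all but a fraction $e^{-cK}$ of the $3^K$ profiles.*

*Proof.* The first claim follows from Lemmas 2 and 5. In a uniformly random profile, $q$ is binomial with mean $M/3$, so the last claim follows from Hoeffding's inequality, after decreasing $c$ if necessary. ∎

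## IV. Convergence Time after an Arrival or a Departure

One might hope to avoid Theorem 1 by starting in an equilibrium and changing the population slowly. This is how Proposition 3 and Theorem 4 of [1] use best replies. We now show that for random improvement steps a single change is already too much.

Let $\Gamma^+$ and $\Gamma^-$ be obtained from $\Gamma$ by adding and by removing one member of $\mathcal Q$, respectively. In either game, define $\mathbf d^*$ as follows. The MU $u$ uses AP 2. AP 1 serves all of $\mathcal Q$, together with enough members of $\mathcal P$ to make $x=N-1$. Everybody else computes locally.

Then $n=N$, and the table shows that every offloader is on an acceptable AP and that no local MU can start. Every switch would strictly raise the load of the MU who makes it. Thus $\mathbf d^*$ is a strict NE.

**Theorem 2.** *For every $\alpha\in(0,1/2]$ there is $c>0$ such that the following holds for all sufficiently large $K$. Suppose that a member of $\mathcal Q$ departs from $\mathbf d^*$ in $\Gamma^+$, or that one arrives at $\mathbf d^*$ in $\Gamma^-$ and initially computes locally. From the resulting profile of $\Gamma$, a NE can be reached by at most two best replies. Nevertheless, every $\alpha$-random improvement process satisfies*

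$$
\Pr\big[T\ge e^{cK}\big]\ge c .
$$

*Proof.* After the departure, a start on AP 1 by a member of $\mathcal P$ restores a NE. After the arrival, the newcomer can start on AP 1 and a member of $\mathcal P$ can then stop. All these steps are best replies.

For the lower bound, we first show that with constant probability three MUs gather on AP 2. We then show that this forces $q$ to reach $m$.

Consider four groups of MUs: the local members of $\mathcal P$, the local members of $\mathcal S$, the members of $\mathcal P$ on AP 1, and the members of $\mathcal Q$ on AP 1. Each group initially has at least $M-1$ members, so it has at least $M/3$ members during the first $M/2$ slots. If all members of a group can make a certain move, then one of them makes it in the current slot with probability at least $\beta=\alpha M/(3K)=\Omega(1)$.

Call a profile *waiting* if $y=2$, $x\in\{N-2,N-1\}$, all of $\mathcal R$ is local, and at most one member of $\mathcal Q$ is local. Call a step *special* if it is made by $u$, by an MU on AP 2, or by a local member of $\mathcal Q$.

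In a waiting profile at most four MUs can make special steps. By the table, there are only two other kinds of step. When $x=N-2$, any local member of $\mathcal S$ can start on AP 1. When $x=N-1$, any member of $\mathcal P$ on AP 1 can stop. Both kinds lead to a waiting profile with the other value of $x$.

Suppose that the profile is waiting, and fix a special step that is available at one of the two values of $x$. We claim that with probability $\Omega(1)$ it is the next special step and is made within $M/20$ slots.

To see this, split these slots into $\lfloor M/40\rfloor$ pairs. With probability at least $1-4M/(20K)\ge1/2$, no special step occurs before a given pair. In that case, the chosen step is the first special step and occurs in this pair with probability at least $\beta\alpha/K$. Indeed, either it is available at once, or it becomes available after one change of $x$. These events are disjoint for different pairs, so summing over the pairs proves the claim.

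It follows that each of the stages below succeeds with conditional probability $\Omega(1)$.

1. After the departure we have $(x,y)=(N-2,1)$, and in the first slot a member of $\mathcal P$ starts on AP 2. After the arrival only the newcomer can move. Her first step is a start on AP 2 within $M/20$ slots with probability at least $\lfloor M/20\rfloor\alpha/(2K)$. In both cases the resulting profile is waiting.
2. When $x=N-2$, the MU $u$ stops. In the next slot a member of $\mathcal P$ starts on AP 2, and the profile is waiting again.
3. When $x=N-1$, the MU $u$ starts on AP 1, so that $n=N+2$. In the next slot a member of $\mathcal Q$ stops, and the profile is waiting again.
4. When $x=N-2$, this member of $\mathcal Q$ starts on AP 2.

Together the stages take at most $M/4$ slots. They end with $(x,y)=(N-2,3)$ and with all of $\mathcal R$ local. Let $J$ consist of the next $\lfloor M/4\rfloor$ slots. With conditional probability at least $1-3M/(4K)\ge1/2$, none of the three MUs on AP 2 moves in $J$. Then $y\ge3$ on $J$.

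Suppose that all these events occur, that the run is typical, and that $q\le m$ on $J$. Both parts of Lemma 3 apply to $J$. Whenever $n\le N+1$ we have $x\le N-2$, so at least $M/3$ members of $\mathcal S$ can start on AP 1. Two transfers from $\{n\ge N+2\}$ show that $\{n\ge N\}$ is rare.

Members of $\mathcal R$ can start only in $\{n\ge N\}\cup A_0$, which is rare. They therefore start $O(m)$ times, and since all of them were local, they stop $O(m)$ times.

When $n\le N$ we have $x\le N-3$, so every stop either changes $y$ or is made by a member of $\mathcal R$. Thus there are $O(m)$ stops from profiles with $n\le N$. Since $J$ begins with $n=N+1$, there are also $O(m)$ starts from profiles with $n<N$. By transfer, again using $\mathcal S$, the set $\{n<N\}$ is rare.

Hence $J$ has only $O(m)=O(\delta^3M)$ slots, which is a contradiction. So with probability $\Omega(1)-e^{-cK}$ the run is typical and $q$ exceeds $m$ in the first round. Lemma 5 completes the proof. ∎

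## V. Upper Bound on the Convergence Time

We have seen that the convergence time can be exponential in $K$. We now show that it cannot be worse. A single improvement path of length $O(K)$ would only give the bound $K^{O(K)}$, so we construct many such paths.

**Theorem 3.** *There is an absolute constant $C$ such that every $\alpha$-random improvement process, in any game with a non-elastic cloud, $K$ MUs and $I$ APs, and from any initial profile, satisfies*

$$
\mathbb E[T]\le(eI/\alpha)^{CK}.
$$

*Proof.* We describe a plan that specifies a set of allowed steps for each of at most $4K$ consecutive slots and always ends in a NE. Give a slot with $g$ allowed steps the *weight* $\alpha g/K$. By backward induction, the process follows the plan with probability at least the minimum, over all ways of following it, of the product of the weights. We show that this minimum is at least $(\alpha/(eI))^{O(K)}$. The theorem then follows by restarting the plan every $4K$ slots.

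Suppose that $h\le K$ slots are divided into at most $G$ groups, and that the values of $g$ within each group are distinct. Then the product of their weights is at least

$$
\Big(\frac\alpha K\Big)^h\frac{h!}{G^h}\ \ge\ \Big(\frac{\alpha h}{eGK}\Big)^h\ \ge\ \Big(\frac{\alpha}{e^2G}\Big)^K. \tag{4}
$$

Call a profile *balanced* if no switch is a step. Let $\lambda_1\le\lambda_2\le\cdots$ list the numbers $j/B_i$, for $j\ge1$ and all APs $i$, with multiplicity. In a balanced profile the highest load is $\lambda_n$, and the lowest load available to a starting MU is $\lambda_{n+1}$.

Let $\theta_k$ be the largest $j$ with $a_k\lambda_j+b_kj<C_k^0$, or $0$ if there is none. In a balanced profile, a local MU can start exactly when $\theta_k>n$, and an offloader with $\theta_k\ge n$ cannot stop.

*Phase 1.* While the profile is unbalanced, fix a most loaded AP, and let any of its MUs switch to an AP $j$ that minimizes $(n_j+1)/B_j$. This minimum never decreases, so an AP that has received an MU never loses one in this phase. There are thus at most $K$ steps. Grouping them by the AP that is left, (4) applies with $G=I$.

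*Phase 2.* Sort the local MUs by nonincreasing $\theta_k$. Let $j\ge0$ be the largest number such that the first $j$ of them have $\theta_k\ge n+j$. Let these MUs start in any order, each on a best AP. Then (4) applies with $G=1$. The result is balanced, and no local MU has $\theta_k>n$.

*Phase 3.* Call an offloader *unwilling* if she can stop, and call a local MU *ready* if $\theta_k\ge n$. Let $w$ and $r$ be their numbers. We use two operations on balanced profiles.

- In a *replacement*, an unwilling MU stops and a ready MU starts on the same AP. The loads are unchanged, and $w$ and $r$ both fall by one.
- In a *descent*, an unwilling MU stops on some AP $i$. If the profile is then unbalanced, an MU on a most loaded AP switches to $i$. The result is balanced. No remaining offloader's cost has risen, so $w$ falls by at least one. The local MUs that can now start are exactly those that were ready.

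We maintain the invariant that the profile is balanced and that at most $w$ local MUs can start. It holds after Phase 2, and if $w=0$ it says that the profile is a NE. For $w>0$ there are three cases.

(A) Suppose that $w\le r$. Fix $w$ ready MUs, including all who can start, and bring them in by $w$ replacements in any order. The result is a NE.

(B) Suppose that $w>r$ and that every descent leaves at least $r$ unwilling MUs. Perform any descent. The invariant is preserved.

(C) Suppose that $w>r$ and that some descent, begun by MU $k$, leaves fewer than $r$ unwilling MUs. Bring in all $r$ ready MUs by replacements, in any order, replacing any unwilling MUs other than $k$. Then perform that descent. If it involves a switch by an MU who has been replaced, her replacement switches instead. Afterwards no local MU can start, so the invariant holds. The number of unwilling MUs is now less than $r$ and also less than $w-r$, so it is less than $w/2$.

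Each operation has at most two steps and lowers $w$, so Phase 3 has at most $2K$ steps. Case (C) occurs $O(\log(2K))$ times, and its prescribed descents contribute a total weight of at least $(\alpha/K)^{O(\log(2K))}\ge(\alpha/e)^{O(K)}$. The remaining steps are of three kinds.

For a stop, the number of allowed steps is $w$ in cases (A) and (B), and $w-1$ in case (C). Since $w$ strictly decreases, (4) applies with $G=2$.

For a switch, fix the AP $i'$ that is to be left, so that there are $n_{i'}$ allowed steps. No operation increases $n_{i'}$, and this one decreases it. So (4) applies with $G=I$.

The starts come in batches, one for each occurrence of case (A) or (C). A batch of size $h$ has weight at least $(\alpha h/(eK))^h$. Number the batches $j=0,1,\dots$. Since case (C) halves $w$, batch $j$ has size at most $K2^{-j}$. The function $h\ln(eK/(\alpha h))$ is increasing on $(0,K]$. The total weight of the starts is therefore at least

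$$
\exp\Big(-\sum_{j\ge0}K2^{-j}\ln\frac{e2^j}{\alpha}\Big)=(\alpha/e)^{O(K)} .
$$

Multiplying these bounds proves the theorem. ∎

**Corollary 1.** *Fix $I\ge2$ and $\alpha\le1/I$, and choose an $\alpha$-random improvement process for each game with a non-elastic cloud, $K$ MUs and $I$ APs. The largest value of $\mathbb E[T]$ over these games and their initial profiles is $e^{\Theta(K)}$. If instead $I=1$ or the cloud is elastic, every improvement path has polynomial length.*

*Proof.* The upper bound is Theorem 3. For the lower bound, add $I-2$ APs of bandwidth $K^{-4}$ to $\Gamma$, and begin with nobody offloading. No step ever uses these APs, so Theorem 1 applies.

For the last claim, model local computing by a private resource for each MU. With an elastic cloud, give AP $i$ the cost $n_i/B_i$ and the private resource the cost $(C_k^0-b_k)/a_k$. With a non-elastic cloud and one AP, use the costs $n$ and $C_k^0/(a_k/B_1+b_k)$. In both cases we obtain a singleton congestion game with common costs and the same steps. Ieong et al. [2] proved that in such a game with $K$ players and $\rho$ resources, every improvement path has $O(K^2\rho)$ steps. ∎

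## VI. Related Work

The closest work is that of Jošilo and Dán [1], who provide the model, the cycle and the coordinated algorithm. Their journal paper [3] develops the coordinated approach further. Our classes $\mathcal P$, $\mathcal Q$ and $\mathcal R$ were suggested by the roles of the users $d$, $e$ and $b$ in their cycle, and the replacements in Section V resemble their update phase. Their example shows that one schedule fails to terminate, whereas our bounds concern almost all runs of a random schedule. The offloading games of [4], [5] are potential games, in which improvement steps cannot cycle.

Better replies by random sampling were studied by Friedman and Mezzetti [6]. For load balancing on identical resources they converge quickly [7]. Berenbrink et al. [8] proved a tight bound of $O(\ln I+I^2/K)$ expected rounds for $K$ identical users. Theorem 1 shows that such polynomial bounds can fail once there is a shared cloud and an option to compute locally, even though all MUs agree on which AP is better.

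The game is also related to the player-specific singleton congestion games of Milchtaich [9]. Let $n_0$ be the number of local MUs, and add to the cost of MU $k$ the number of other local MUs multiplied by $b_k$. This elementary change preserves all steps. It gives the costs $a_kn_i/B_i+b_kK$ and $C_k^0+b_k(n_0-1)$, so our lower bounds also hold for Milchtaich's games with three resources and affine costs.

For these games Ackermann and Röglin [10] proved a quadratic lower bound for random *best* replies and conjectured a superpolynomial one. Our processes include steps that are not best replies, so we do not address that conjecture. An exponential lower bound for random better replies is known for two-sided matching markets [11], where the number of alternatives grows with the number of players. In our game every player has three strategies. The tools that we use, martingale concentration and level crossing, are standard.

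## VII. Conclusion

We have determined the worst-case convergence time of random improvement steps in the computation offloading game with a non-elastic cloud. For a fixed number of APs and a fixed $\alpha$, it is $e^{\Theta(K)}$ as soon as there are two APs, and one arrival or departure can be enough to cause it. The quadratic guarantee of [1] thus cannot be obtained by randomizing the algorithm for the elastic cloud.

Our lower bounds are asymptotic and concern exact equilibria. The constant $c$ is small, the two bandwidths differ by a factor of order $K$, and some steps save only a small fraction of an MU's cost. We leave open whether similar bounds hold for comparable bandwidths, or for MUs that ignore small gains.
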